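\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\nA}[1]{\lVert #1\rVert_{\mathcal{A},2}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PT}{\mathcal{P}_{\mathcal{T}}}
\newcommand{\PN}{\mathcal{P}_{\mathcal{T}^{\perp}}}
\def\va{\bm{a}} \def\ve{\bm{e}} \def\vg{\bm{g}} \def\vh{\bm{h}}
\def\vv{\bm{v}} \def\vx{\bm{x}} \def\vz{\bm{z}}
\def\vphi{\bm{\phi}} \def\vxi{\bm{\xi}}
\def\vB{\bm{B}} \def\vF{\bm{F}} \def\vG{\bm{G}} \def\vI{\bm{I}}
\def\vJ{\bm{J}} \def\vM{\bm{M}} \def\vR{\bm{R}} \def\vS{\bm{S}}
\def\vU{\bm{U}} \def\vV{\bm{V}} \def\vX{\bm{X}} \def\vY{\bm{Y}}
\def\vZ{\bm{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
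\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Hankel Matrix Completion with Prior Information:
A Short Proof via Contraction of Descent Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof that a spectrally sparse signal can be
recovered from few random samples by Hankel nuclear norm minimization
with a linear term carrying prior information. The program and its first
guarantee are due to Zhang, Liu and Cui. Our proof is one induction:
each new batch of samples halves a bound on the expected size of the set
of surviving descent directions. It needs no dual certificate, no
near-isometry on the tangent space and no matrix concentration
inequality. The original statement is false as printed, and we give
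counterexamples to two separate slips in it. We prove the corrected
statement for all admissible priors, with a smaller sample size, and we
obtain the printed sample size for priors of bounded norm and fixed
margin. For incoherent signals of length $n$ and rank $r$,
$O(r\log^3 n)$ samples suffice without a prior and $O(r\log^2 n)$ with
an accurate one.
\end{abstract}

\section{Introduction}

A signal $\vx=[x_0,\ldots,x_{n-1}]^T\in\C^n$ is spectrally sparse if it
is a combination of $r\ll n$ complex sinusoids. Such signals occur in
imaging, radar and communications, where often only the entries in a
small index set $\Omega$ can be measured. Fix $n_1+n_2=n+1$. The Hankel
matrix
\[
\cH(\vx)=(x_{i+j})_{0\le i<n_1,\;0\le j<n_2}
\]
has rank at most $r$, since each sinusoid contributes a matrix of rank
one. The missing entries can therefore be sought by minimizing the
nuclear norm $\norm{\cdot}_*$.

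We consider this method with a linear term given by a fixed matrix
$\vM\in\C^{n_1\times n_2}$:
\begin{equation}\label{eq:program}
\begin{aligned}
&\min_{\vz}~~\Psi(\vz)\triangleq\norm{\cH(\vz)}_*-\re\ip{\vM}{\cH(\vz)}\\
&~\text{s.t.}~~~z_k=x_k\quad(k\in\Omega).
\end{aligned}
\end{equation}
Zhang, Liu and Cui \cite{ZLC} introduced \eqref{eq:program} with
$\vM=2\lambda\vG$. Here $\lambda>0$ is a weight and
$\vG=\mathcal{G}(\vphi)$ is computed from a reference signal $\vphi$.
The map $\mathcal{G}$ is left free, and their recommended choice is the
sign matrix of $\cH(\vphi)$. Their main theorem bounds the number of
samples needed for exact recovery and indicates that a good reference
saves a logarithmic factor.

Our aim is a simple, self-contained proof of that theorem. It cannot be
proved word for word, because its derivation contains an extra factor $2$
and loses a factor $n$, and each slip leads to a
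counterexample.\footnote{All references to \cite{ZLC} are to the arXiv
text of August 2020. We make no claim about the wording of the journal
version.} We therefore prove one guarantee for general $\vM$. It covers
the printed program under the printed hypothesis on the prior, and it
implies the theorem of \cite{ZLC} with both slips corrected.

\subsection{Related Literature}

For $\vM=\bm{0}$, Chen and Chi \cite{CC} proved exact recovery from
$O(r\log^4n)$ samples. Ye \emph{et al.} \cite{YKJL} extended their
analysis to other liftings under standard incoherence, and Li, Lu and
You \cite{LLY} recently treated general two-dimensional index sets. The
proof in \cite{ZLC} imports its estimates from \cite{CC,YKJL}. Written
out, it has four parts: a near-isometry of sampling on the tangent
space, a duality lemma for inexact certificates, a certificate built by
the golfing scheme of Gross \cite{Gross}, and Bernstein-type tail bounds
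in the spectral norm and in two weighted norms.

For unstructured matrices, golfing gives the short proofs of Recht
\cite{Recht} and Chen \cite{Chen}. The optimal order of samples was
recently reached by Hariri \cite{Hariri} with trace moments, and by Yan
\emph{et al.} \cite{Yan} with moment bounds iterated over independent
batches. These four proofs also combine a certificate with a
near-isometry. Direct arguments on the descent cone are standard for
Gaussian and similar measurements \cite{CRPW,Tropp}.

We borrow from both traditions. Fresh batches and the residual of an
unbiased sampling estimate are the ideas behind golfing \cite{Gross}.
The seminorm $\nA{\cdot}$ and its control through row and column norms
come from \cite{CC}; see also \cite{Chen,YKJL}. Our
Lemma~\ref{lem:tangent} is a one-dimensional estimate of that kind. The
step we have not seen elsewhere is the recursion \eqref{eq:key}, which
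applies the residual to the set of descent directions itself. It
replaces the near-isometry, the duality lemma and the certificate. It
needs only two bounds in expectation, so the tail bounds and the second
weighted norm also disappear.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states
the guarantee and compares it with \cite{ZLC}, and
Section~\ref{sec:conclusion} concludes. The whole proof is in
Appendices~\ref{app:theorem} and~\ref{app:lemmas}.
Appendices~\ref{app:corollary} and~\ref{app:examples} serve only the
comparison.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge2$ and logarithms are natural. We write
$\ip{\vX}{\vY}=\operatorname{tr}(\vY^H\vX)$, and $\norm{\cdot}$ and
$\norm{\cdot}_F$ for the spectral and Frobenius norms. Standard basis
vectors $\ve_k$ are indexed from $0$.

The matrix $\vB_k=\cH(\ve_k)$ is the indicator of the $k$-th
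skew-diagonal. It satisfies $\norm{\vB_k}=1$ and has
\[
w_k=\min\{k+1,\,n-k,\,n_1,\,n_2\}
\]
nonzero entries. Let $\cH^\dagger(\vX)\in\C^n$ be the vector of
skew-diagonal averages $\ip{\vX}{\vB_k}/w_k$. Then
\begin{equation}\label{eq:average}
\ip{\vX}{\vZ}=\ip{\cH(\cH^\dagger(\vX))}{\vZ}
\quad\text{for Hankel }\vZ.
\end{equation}
The two seminorms used in \cite{CC,ZLC} are
\[
\nA{\vX}=\norm{\cH^\dagger(\vX)}_2,\qquad
\norm{\vX}_{\mathcal{A},\infty}=\norm{\cH^\dagger(\vX)}_\infty .
\]
We need the second only to quote \cite{ZLC}. By Cauchy--Schwarz on each
skew-diagonal,
\begin{equation}\label{eq:cs}
\nA{\vX}^2\le\sum_{i,j}\frac{|X_{ij}|^2}{w_{i+j}}\le\norm{\vX}_F^2.
\end{equation}

Let $\cH(\vx)=\vU\bm{\Sigma}\vV^H$ be a compact singular value
decomposition of rank $r\ge1$. Its sign matrix is
$\vS=\sgn(\cH(\vx))=\vU\vV^H$; we also set $\sgn(\bm{0})=\bm{0}$. The
orthogonal projections onto the tangent space $\mathcal{T}$ and its
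complement are
\begin{align*}
\PT\vX&=\vU\vU^H\vX+(\vI-\vU\vU^H)\vX\vV\vV^H,\\
\PN\vX&=(\vI-\vU\vU^H)\vX(\vI-\vV\vV^H).
\end{align*}
Standard incoherence with parameter $\mu$ means that
\begin{equation}\label{eq:incoherence}
\max_i\norm{\vU^H\ve_i}_2^2\le\frac{\mu r}{n_1},\quad
\max_j\norm{\vV^H\ve_j}_2^2\le\frac{\mu r}{n_2}.
\end{equation}
We abbreviate
\[
c_{\mathrm s}=\max\Big\{\frac{n}{n_1},\frac{n}{n_2}\Big\},\quad
\kappa=\mu c_{\mathrm s}r,\quad \ell=\log(5n).
\]
Condition \eqref{eq:incoherence} forces $\mu\ge1$, so $\kappa\ge1$. The
letter $c$ denotes a sufficiently large absolute constant.

\section{Theoretical Guarantees}\label{sec:main}

We first state the result for general $\vM$ and then translate it into
the parameters of \cite{ZLC}.

\begin{theorem}\label{thm:main}
Suppose that $\cH(\vx)$ has rank $r$ and obeys \eqref{eq:incoherence}.
Let $\Omega$ consist of $m$ independent uniform draws $j_1,\ldots,j_m$
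from $\{0,\ldots,n-1\}$. Assume
\[
\gamma\triangleq1-\norm{\PN\vM}>0,
\]
and put
\begin{gather*}
\vF=\PT(\vS-\vM),\qquad \delta=\nA{\vF}/\gamma,\\
q=\lceil96(\kappa+n\delta^2)\ell\rceil.
\end{gather*}
Then $\vx$ is the unique minimizer of \eqref{eq:program} except with
probability at most $n^{3/2}2^{-\lfloor m/q\rfloor}$. In particular,
this probability is at most $n^{-10}$ if
\begin{equation}\label{eq:ours}
m\ge c\,(\kappa+n\delta^2)\log^2n.
\end{equation}
\end{theorem}

\begin{remark}[The gain from prior information]
Lemma~\ref{lem:tangent} below gives
$n\delta^2\le8\kappa\ell\norm{\vF}^2/\gamma^2$. Thus $O(\kappa\log^3n)$
samples suffice for $\vM=\bm{0}$, and $O(\kappa\log^2n)$ suffice once
$\norm{\vF}\le\gamma/\sqrt{\ell}$. This is the logarithmic gain in the
sufficient sample size announced in \cite{ZLC}. Both exponents are one
lower than there.
\end{remark}

To quote \cite[Theorem 1]{ZLC}, define
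\begin{gather*}
\vF_0=\PT(\vS-\lambda\vG),\qquad
\gamma_0=1-2\norm{\PN(\lambda\vG)},\\
\Delta=4\big(\nA{\vF_0}+\norm{\vF_0}_{\mathcal{A},\infty}\big)/\gamma_0,\\
L=\max\{\log(7n\norm{\vF_0}_F),1\}.
\end{gather*}
That theorem asserts exact recovery with high probability for
$\vM=2\lambda\vG$ whenever $\gamma_0>0$ and
\begin{equation}\label{eq:printed}
m\ge c\max\{\Delta^2,1\}\,\kappa L\log^3n.
\end{equation}

\begin{remark}[Two corrections]\label{rem:corrections}
First, \cite[Appendix B]{ZLC} doubles the subgradient of the nuclear
norm. With the doubling removed, the argument applies to
$\vM=\lambda\vG$. This is also the normalization that matches $\vF_0$
and the updates in \cite[Algorithm 1]{ZLC}. Second,
\cite[Appendix A]{ZLC} bounds $\sqrt{nL\log n/m}$ by $1/\Delta$. This
requires
\begin{equation}\label{eq:missing}
m\ge n\Delta^2L\log n,
\end{equation}
which does not follow from \eqref{eq:printed}. The corrected theorem
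therefore concerns $\vM=\lambda\vG$ and assumes both \eqref{eq:printed}
and, up to an absolute constant, \eqref{eq:missing}.
\end{remark}

Part (a) of the next result contains the corrected theorem. Part (b)
treats the program as printed, and part (c) gives the printed sample
size.

\begin{corollary}\label{cor:source}
Let $\vx$ and $\Omega$ be as in Theorem~\ref{thm:main}. In each of the
following cases, $\vx$ is the unique minimizer of \eqref{eq:program}
with probability at least $1-n^{-10}$.
\begin{enumerate}
\item[(a)] $\vM=\lambda\vG$, $\gamma_0>0$, and
\[
m\ge c\,(n\Delta^2L\log n+\kappa\log^2n).
\]
\item[(b)] $\vM=2\lambda\vG$, $\gamma_0>0$, and
\[
m\ge c\,(n\Delta^2L\log n+\gamma_0^{-2}\kappa\log^3n).
\]
\item[(c)] $\vM$ is arbitrary with $\gamma>0$, and
\[
m\ge c\,\Gamma^2\kappa\log^3n,\qquad
\Gamma\triangleq(1+\norm{\vM})/\gamma.
\]
\end{enumerate}
\end{corollary}

\begin{remark}[Where the printed bound holds]
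By (c), condition \eqref{eq:printed} suffices unchanged whenever
$\Gamma$ is bounded. Take the recommended $\vG=\sgn(\cH(\vphi))$ with
$\lambda=O(1)$. For $\vM=\lambda\vG$, the hypothesis $\gamma_0>0$
already gives $\Gamma<2(1+\lambda)$. For $\vM=2\lambda\vG$ we have
$\Gamma\le(1+2\lambda)/\gamma_0$, so any fixed positive lower bound on
$\gamma_0$ is enough.
\end{remark}

Both slips affect the statement and not only its proof.

\begin{proposition}\label{prop:examples}
Let $n_1=n_2=d\ge2$ and $\vx=[1,\ldots,1]^T$, so that $n=2d-1$,
$r=\mu=1$ and $\kappa<2$.
\begin{enumerate}
\item[(a)] Let $\vG=\vS$ and $\lambda=\sqrt n$. Then $\gamma_0=1$ and
the right side of \eqref{eq:printed} is $O(\log^4n)$. For both
$\vM=\lambda\vG$ and $\vM=2\lambda\vG$, program \eqref{eq:program} is
unbounded below for every $\Omega$ with $1\le m<n/16$.
\item[(b)] Let $\lambda\vG=\vS+\frac12(1-\frac1d)(\vI-\vS)$. Then
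$\gamma_0>0$, $\Delta=0$ and $L=1$, so \eqref{eq:printed} and
\eqref{eq:missing} ask for $O(\log^3n)$ samples. For $\vM=2\lambda\vG$,
program \eqref{eq:program} is unbounded below with probability at least
$1-m/n$.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

Exact Hankel completion with a linear prior term follows from one
recursion on descent directions, a harmonic sum, a variance computation
and a scalar maximal inequality. The resulting guarantee contains the
corrected main theorem of \cite{ZLC} and retains its logarithmic gain
from prior information. We have not treated the noisy and
multi-dimensional extensions, and we do not claim that the powers of
$\log n$ are optimal.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:theorem}

We use two estimates, both proved in Appendix~\ref{app:lemmas}. The
first is deterministic and enters the argument through the second.

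\begin{lemma}\label{lem:tangent}
Every $\vX\in\C^{n_1\times n_2}$ satisfies
\[
\nA{\PT\vX}\le\sqrt{8\kappa\ell/n}\,\norm{\vX}.
\]
\end{lemma}

\begin{lemma}\label{lem:batch}
Fix $\va\in\C^n$. Let $k_1,\ldots,k_q$ be independent and uniform on
$\{0,\ldots,n-1\}$, and set
\begin{equation}\label{eq:residual}
\vY=\cH\Big(\va-\frac nq\sum_{s=1}^q a_{k_s}\ve_{k_s}\Big).
\end{equation}
Then
\begin{align*}
\E\nA{\PT\vY}&\le\sqrt{8\kappa\ell/q}\,\norm{\va}_2,\\
\E\norm{\vY}&\le4\sqrt{n\ell/q}\,\norm{\va}_2.
\end{align*}
\end{lemma}

\emph{Step 1: Descent directions.}
Let $\vZ=\cH(\vz-\vx)$. The matrix $\vS+\sgn(\PN\vZ)$ has spectral norm
$1$. Pairing it with $\cH(\vz)$ gives
\[
\norm{\cH(\vz)}_*\ge\norm{\cH(\vx)}_*+\re\ip{\vS}{\vZ}+\norm{\PN\vZ}_*.
\]
Since $\vS-\vM=\vF-\PN\vM$, it follows that
\[
\Psi(\vz)-\Psi(\vx)\ge\re\ip{\vF}{\vZ}+\gamma\norm{\PN\vZ}_*.
\]
Hence $\Psi(\vz)\le\Psi(\vx)$ implies the scale-invariant condition
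\begin{equation}\label{eq:cone}
\gamma\norm{\PN\vZ}_*\le|\ip{\vF}{\vZ}|.
\end{equation}

For $0\le t\le\lfloor m/q\rfloor$, let $\cD_t$ be the set of Hankel
matrices $\vZ$ with $\norm{\vZ}_F\le1$ that satisfy \eqref{eq:cone} and
vanish on the skew-diagonals $j_1,\ldots,j_{tq}$. These sets contain
$\bm{0}$ and decrease with $t$. Define
\[
N_t(\vX)=\sup_{\vZ\in\cD_t}|\ip{\vX}{\vZ}|.
\]

\emph{Step 2: Contraction.}
We show by induction on $t$ that, for every deterministic matrix $\vX$,
\begin{equation}\label{eq:claim}
\E N_t(\vX)\le2^{-t}\sqrt n\,\nA{\vX}.
\end{equation}
Put $\va=\cH^\dagger(\vX)$, so that $\norm{\va}_2=\nA{\vX}$. The case
$t=0$ follows from \eqref{eq:average} and
$\norm{\cH(\va)}_F\le\sqrt n\norm{\va}_2$.

Assume \eqref{eq:claim} for $t$. Form $\vY$ as in \eqref{eq:residual}
from the next batch $j_{tq+1},\ldots,j_{tq+q}$. Every
$\vZ\in\cD_{t+1}$ vanishes on the skew-diagonals in this batch, so
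\eqref{eq:average} gives
\[
\ip{\vX}{\vZ}=\ip{\vY}{\vZ}=\ip{\PT\vY}{\vZ}+\ip{\vY}{\PN\vZ}.
\]
By \eqref{eq:cone}, the last term has modulus at most
$\norm{\vY}\,|\ip{\vF}{\vZ}|/\gamma$. As $\cD_{t+1}\subseteq\cD_t$, we
obtain
\begin{equation}\label{eq:key}
N_{t+1}(\vX)\le N_t(\PT\vY)+\frac{\norm{\vY}}{\gamma}\,N_t(\vF).
\end{equation}
The function $N_t$ depends only on the earlier batches, so it is
independent of $\vY$. Condition on $\vY$, apply \eqref{eq:claim} to
$\PT\vY$ and to $\vF$, and then use Lemma~\ref{lem:batch}:
\begin{align*}
\E N_{t+1}(\vX)
&\le2^{-t}\sqrt n\,\big(\E\nA{\PT\vY}+\delta\,\E\norm{\vY}\big)\\
&\le2^{-t}\sqrt n\,\big(\sqrt{8\kappa}+4\delta\sqrt n\big)
   \sqrt{\ell/q}\,\norm{\va}_2\\
&\le2^{-t-1}\sqrt n\,\norm{\va}_2.
\end{align*}
The last line holds because, by Cauchy--Schwarz,
\[
\big(\sqrt{8\kappa}+4\delta\sqrt n\big)^2
\le24(\kappa+n\delta^2)\le q/(4\ell).
\]
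This proves \eqref{eq:claim}.

\emph{Step 3: Probability of failure.}
Take $t=\lfloor m/q\rfloor$. If $\vx$ is not the unique minimizer, some
feasible $\vz\ne\vx$ has $\Psi(\vz)\le\Psi(\vx)$. By Step 1 and
rescaling, $\cD_t$ then contains a matrix $\vZ=\cH(\vh)$ with
$\norm{\vZ}_F=1$. Consequently
\[
1\le\sum_kw_k|h_k|=\sum_k|\ip{\vB_k}{\vZ}|\le\sum_kN_t(\vB_k).
\]
Since $\nA{\vB_k}=1$, the last sum has expectation at most
$n^{3/2}2^{-t}$ by \eqref{eq:claim}. Markov's inequality gives the
stated bound. Under \eqref{eq:ours} we have $t\ge12\log_2n$, and the
bound is at most $n^{-10}$.\hfill\IEEEQED

\section{Proofs of Lemmas \ref{lem:tangent} and \ref{lem:batch}}
\label{app:lemmas}

\begin{IEEEproof}[Proof of Lemma \ref{lem:tangent}]
Assume $\norm{\vX}=1$. By \eqref{eq:incoherence}, each row of
$\vU\vU^H\vX$ has squared length at most $\mu r/n_1$. The formula for
$w_k$ shows that $w_{i+j}\ge\min\{i+1,n_1-i,n_2\}$ for $0\le j<n_2$.
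Thus \eqref{eq:cs} gives
\begin{align*}
\nA{\vU\vU^H\vX}^2
&\le\frac{\mu r}{n_1}\sum_{i=0}^{n_1-1}
 \Big(\frac1{i+1}+\frac1{n_1-i}+\frac1{n_2}\Big)\\
&\le\frac{\kappa}{n}(2\log n+3)\le\frac{2\kappa\ell}{n}.
\end{align*}
Each column of $(\vI-\vU\vU^H)\vX\vV\vV^H$ has squared length at most
$\mu r/n_2$. Exchanging rows and columns gives the same bound for this
matrix. The triangle inequality finishes the proof.
\end{IEEEproof}

For Lemma~\ref{lem:batch} we use two textbook facts about independent
uniform signs $\varepsilon_1,\ldots,\varepsilon_q$. The first is
symmetrization \cite[Lemma 6.3]{LT}. If $\vxi_1,\ldots,\vxi_q$ are
independent integrable vectors in a finite-dimensional normed space,
independent of the signs, then
\begin{equation}\label{eq:symm}
\E\Big\lVert\sum_s(\vxi_s-\E\vxi_s)\Big\rVert
\le2\,\E\Big\lVert\sum_s\varepsilon_s\vxi_s\Big\rVert.
\end{equation}
The second is the maximal inequality \cite[Lemma 5.2]{Massart}. For a
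finite nonempty set $K\subset\mathbb{R}^q$,
\begin{equation}\label{eq:max}
\E\max_{\vv\in K}\sum_s\varepsilon_sv_s
\le\sqrt{2\log|K|}\,\max_{\vv\in K}\norm{\vv}_2.
\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{lem:batch}]
The vector $-\cH^\dagger(\PT\vY)$ is the centered average of the $q$
i.i.d.\ vectors $na_{k_s}\cH^\dagger(\PT\vB_{k_s})$. Their variances
add, so Lemma~\ref{lem:tangent} gives
\[
\E\nA{\PT\vY}^2\le\frac nq\sum_k|a_k|^2\nA{\PT\vB_k}^2
\le\frac{8\kappa\ell}{q}\norm{\va}_2^2.
\]
The first bound follows by Jensen's inequality.

For any $\vg\in\C^n$, the matrix $\cH(\vg)$ is a submatrix of
$(g_{(i+j)\bmod n})_{0\le i,j<n}$. Up to a column permutation, the
latter is a circulant, hence normal, with eigenvalues
$\sum_kg_k\omega^k$ for $\omega^n=1$. Therefore
\[
\norm{\cH(\vg)}\le\max_{\omega^n=1}\Big|\sum_kg_k\omega^k\Big|.
\]
Applying \eqref{eq:symm} to the matrices $a_{k_s}\vB_{k_s}$ now yields
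\[
\E\norm{\vY}\le\frac{2n}{q}\,\E\max_{\omega^n=1}
\Big|\sum_s\varepsilon_sa_{k_s}\omega^{k_s}\Big|.
\]
Condition on the indices. Let $K$ consist of the real and imaginary
parts of the $n$ vectors $(a_{k_s}\omega^{k_s})_{s=1}^q$ and their
negatives, so that $|K|\le4n$. Every complex $\zeta$ satisfies
$|\zeta|\le\sqrt2\max\{|\re\zeta|,|\operatorname{Im}\zeta|\}$. Hence
\eqref{eq:max} and Jensen's inequality give
\begin{align*}
\E\norm{\vY}
&\le\frac{4n}{q}\sqrt{\log(4n)}\;\E\Big(\sum_s|a_{k_s}|^2\Big)^{1/2}\\
&\le\frac{4n}{q}\sqrt{\ell}\,\sqrt{q/n}\,\norm{\va}_2,
\end{align*}
which is the second bound.
\end{IEEEproof}

\section{Proof of Corollary \ref{cor:source}}\label{app:corollary}

We check \eqref{eq:ours} in each case. First,
\begin{equation}\label{eq:compare}
n\nA{\vF_0}^2\log n\le\log n+\gamma_0^2\,n\Delta^2L.
\end{equation}
If $\norm{\vF_0}_F\le n^{-1/2}$, this follows from \eqref{eq:cs}.
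Otherwise $\log n\le2L$, and we use $\nA{\vF_0}\le\gamma_0\Delta/4$.

In case (a), $\vF=\vF_0$, $\gamma>1/2$ and $\gamma_0\le1$. So
\eqref{eq:compare} gives
\[
n\delta^2\log^2n\le4\log^2n+4n\Delta^2L\log n.
\]

In case (b), $\vF=2\vF_0-\vS$ and $\gamma=\gamma_0$.
Lemma~\ref{lem:tangent} gives $n\nA{\vS}^2\le8\kappa\ell$. Thus
$n\delta^2\le\gamma_0^{-2}(8n\nA{\vF_0}^2+16\kappa\ell)$, and
\eqref{eq:compare} gives
\[
n\delta^2\log^2n\le8n\Delta^2L\log n
+\gamma_0^{-2}(8+16\kappa\ell)\log^2n.
\]

In case (c), Lemma~\ref{lem:tangent} applied to $\vS-\vM$ gives
$n\delta^2\le8\kappa\ell\,\Gamma^2$, and $\Gamma\ge1$.

Since $\kappa\ge1$ and $\ell\le4\log n$, each hypothesis implies
\eqref{eq:ours} once its constant is large enough.\hfill\IEEEQED

\section{Proof of Proposition \ref{prop:examples}}\label{app:examples}

Here $\cH(\vx)=\vJ$ is the $d\times d$ matrix of ones, and
$\vS=\vJ/d=\vU\vU^H=\vV\vV^H$.

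(a) We have $\PN\vG=\bm{0}$ and $\vF_0=(1-\sqrt n)\vS$. All
skew-diagonal averages of $\vS$ equal $1/d$. Hence $\gamma_0=1$,
$\Delta=4(n-1)/d<8$ and $L=O(\log n)$.

Let $\vh$ be the indicator vector of the unobserved indices. Then
$\cH(\vh)=\vJ-\vR$, where $\vR$ is a zero-one matrix with at most $md$
ones. For $1\le m<n/16$,
\begin{gather*}
\norm{\cH(\vh)}_*\le d+\sqrt d\,\norm{\vR}_F\le2d\sqrt m<d\sqrt n/2,\\
\ip{\vS}{\cH(\vh)}\ge d-m\ge d/2.
\end{gather*}
So $\Psi(\vh)<0$ for both $\vM=\sqrt n\,\vS$ and $\vM=2\sqrt n\,\vS$.
The points $\vx+\tau\vh$ are feasible, and
$\Psi(\vx+\tau\vh)\le\Psi(\vx)+\tau\Psi(\vh)\to-\infty$ as
$\tau\to\infty$.

(b) Since $\vI-\vS\in\mathcal{T}^\perp$, we have $\vF_0=\bm{0}$ and
$\gamma_0=1/d$. The corner entry of $\vM=2\lambda\vG$ is
\[
M_{00}=\frac2d+\Big(1-\frac1d\Big)^2=1+\frac1{d^2}.
\]
For $\tau\ge0$, the matrix $\cH(\vx+\tau\ve_0)=\vJ+\tau\vB_0$ is
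positive semidefinite, so its nuclear norm is its trace $d+\tau$.
Therefore
\[
\Psi(\vx+\tau\ve_0)=\Psi(\vx)-\tau/d^2.
\]
These points are feasible whenever $0\notin\Omega$, an event of
probability $(1-1/n)^m\ge1-m/n$.\hfill\IEEEQED

\end{document}
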